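# A short proof of consistency for the fused D-trace loss with cross variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** The CrossFDTL estimator of Wu, Li, Liu and Chen recovers the difference of two precision matrices under an irrepresentability condition. We give a short proof of their theorem on support recovery and rate of convergence. A one-line bound on the norm of the estimator lets us write its optimality condition with the population Hessian, and one test vector then excludes false edges. No restricted estimator is constructed and no inverse matrix is perturbed. The hypotheses, the range of the tuning parameter and the probability are the original ones. The published error constant omits a factor depending on the irrepresentability margin. We correct it and show by an example that the correction is necessary. We also give a short proof that the accompanying algorithm converges.

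**MSC 2020 subject classifications:** 62H12, 62J07, 65K10.

**Keywords and phrases:** Differential network, fused D-trace loss, irrepresentability, support recovery, Schur complement.

## 1. Introduction

In a Gaussian graphical model, the edges of the network are the nonzero off-diagonal entries of the precision matrix. When a system is observed in two states $X$ and $Y$, the change of its network is therefore described by $\Sigma_Y^{-1}-\Sigma_X^{-1}$. This difference may be sparse even when neither network is, and a basic task is to find its support.

Several estimators are available. Danaher, Wang and Witten [2] fitted both precision matrices by a penalized joint likelihood. Zhao, Cai and Li [11] estimated the difference by constrained $\ell_1$ minimization. Yuan et al. [8] adapted the D-trace loss of Zhang and Zou [9] to the difference. Wu, Li, Liu and Chen [7] added two D-trace losses and took the half-sum and half-difference of the precision matrices as unknowns. Their main statistical result [7, Theorem 2] gives support recovery and error bounds for this estimator, called CrossFDTL, under an irrepresentability condition in the spirit of Zhao and Yu [10].

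The only earlier proof of that theorem known to us is the one in [7]. It follows the primal-dual witness method of Wainwright [6] and Ravikumar et al. [3]. A problem restricted to the true support is solved, and its solution is shown to solve the full problem. This requires comparing the irrepresentability matrix with its sample version. Both contain nested inverses, and the comparison takes a long chain of perturbation estimates [7, (A.7)–(A.17)].

Here we work with the estimator itself, and that chain is not needed. The closest earlier argument is due to van de Geer and Bühlmann [5]. Our test vector comes from their treatment of the lasso [5, Lemmas 6.1 and 6.2], and they also replace a sample Gram matrix by its population version in the optimality conditions [5, Section 11.2]. Two observations make these ideas apply to CrossFDTL. First, the loss bounds the norm of its own minimizer, uniformly in the tuning parameter. Second, the condition of [7] is the ordinary lasso condition for one Schur complement. The only nonelementary result we quote is the tail bound for an entry of a sample covariance matrix, which [7] also uses.

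Section 2 recalls the estimator, Section 3 states the results, and Section 4 comments on their scope. The Appendix contains the proof of the main theorem and the example concerning its constant.

## 2. Methods

For vectors and matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise norms, and $\|\cdot\|_2$ is the Euclidean or spectral norm. Thus $\|W\|_2\le m\|W\|_\infty$ for an $m\times m$ matrix $W$.

### 2.1. The loss in cross variables

Let $X,Y\in\mathbb R^p$ have mean zero and positive definite covariance matrices $\Sigma_X,\Sigma_Y$. From $n_X$ independent copies of $X$, form $\hat\Sigma_X=n_X^{-1}\sum_kX^{(k)}X^{(k)\top}$, and define $\hat\Sigma_Y$ likewise. The targets are

$$S^*=\tfrac12(\Sigma_Y^{-1}+\Sigma_X^{-1}),\qquad \Delta^*=\tfrac12(\Sigma_Y^{-1}-\Sigma_X^{-1}).$$

For $\lambda>0$ and $\rho\ge0$, the estimator $(\hat S,\hat\Delta)$ minimizes

$$L(S,\Delta)=\tfrac12\operatorname{tr}\big((S+\Delta)^2\hat\Sigma_Y\big)+\tfrac12\operatorname{tr}\big((S-\Delta)^2\hat\Sigma_X\big)-2\operatorname{tr}S+\lambda\|\Delta\|_1+\tfrac\rho2\big(\|S\|_F^2+\|\Delta\|_F^2\big)$$

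over pairs of symmetric matrices.

For symmetric $W$, let $\Gamma(W)=\frac12(W\otimes I+I\otimes W)$. This matrix represents the map $U\mapsto\frac12(WU+UW)$, and its eigenvalues are the averages of pairs of eigenvalues of $W$. Put

$$A=\Gamma(\Sigma_Y+\Sigma_X),\quad B=\Gamma(\Sigma_Y-\Sigma_X),\quad H=\begin{pmatrix}A&B\\B&A\end{pmatrix},\quad b=\begin{pmatrix}2\operatorname{vec}I\\0\end{pmatrix},$$

and define $\hat H$ in the same way from $\hat\Sigma_X,\hat\Sigma_Y$. With $\theta=(\operatorname{vec}S,\operatorname{vec}\Delta)$ and $\rho=0$,

$$L=\tfrac12\theta^\top\hat H\theta-b^\top\theta+\lambda\|\Delta\|_1. \tag{1}$$

Since $\Gamma(\Sigma)\operatorname{vec}(\Sigma^{-1})=\operatorname{vec}I$, the target $\theta^*$ satisfies $H\theta^*=b$. For any $\theta=(x,y)\in\mathbb R^{2p^2}$,

$$\theta^\top H\theta=(x+y)^\top\Gamma(\Sigma_Y)(x+y)+(x-y)^\top\Gamma(\Sigma_X)(x-y). \tag{2}$$

In particular, $H$ is positive definite.

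### 2.2. The algorithm

The estimator is computed in [7] by the iteration

$$S^{(k+1)}=\arg\min_{S=S^\top}L(S,\Delta^{(k)}),\qquad \Delta^{(k+1)}=\arg\min_{\Delta=\Delta^\top}L(S^{(k+1)},\Delta). \tag{3}$$

## 3. Theoretical results

The two theorems are numbered as in [7]. Theorem 2 is the main result and does not use Theorem 1.

### 3.1. Convergence of the algorithm

Linear convergence of alternating minimization is known in much greater generality [1, 4]. For (3), the classical Gauss–Seidel contraction argument suffices, and it replaces the subsequence argument of [7]. Write $P=\hat\Sigma_X+\hat\Sigma_Y+\rho I$, $R=\hat\Sigma_Y-\hat\Sigma_X$ and $|U|_P=\|P^{1/2}U\|_F$.

**Theorem 1.** *If $L$ is strictly convex, then it has a unique minimizer and the iteration (3) converges to it. More precisely, $P\succ0$, $q:=\|P^{-1/2}RP^{-1/2}\|_2<1$, and*

$$|S^{(k+1)}-\hat S|_P\le q\,|\Delta^{(k)}-\hat\Delta|_P,\qquad|\Delta^{(k+1)}-\hat\Delta|_P\le q\,|S^{(k+1)}-\hat S|_P.$$

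*Proof.* The quadratic part of $L$ is $\frac12|S|_P^2+\frac12|\Delta|_P^2+\operatorname{tr}(SR\Delta)$. The other terms are linear on rays from the origin, so strict convexity makes the quadratic part positive definite. Hence $L$ has a unique minimizer. Taking $S=\pm\Delta=xx^\top$ gives $P\pm R\succ0$, so $P\succ0$ and $q<1$.

Each update maps a symmetric $V$ to the symmetric minimizer $U$ of $f_V(U)=\frac12|U|_P^2+\operatorname{tr}(URV)+g(U)$, where $g$ is convex. Suppose it maps $V'$ to $U'$. By strong convexity, $f_V(U')-f_V(U)$ and $f_{V'}(U)-f_{V'}(U')$ are each at least $\frac12|U-U'|_P^2$. Adding them gives

$$|U-U'|_P^2\le\operatorname{tr}\big((U'-U)R(V-V')\big)\le q\,|U-U'|_P\,|V-V'|_P.$$

The first update maps $\hat\Delta$ to $\hat S$ and the second maps $\hat S$ to $\hat\Delta$, so both inequalities follow. □

### 3.2. Consistency and rate of convergence

From now on $\rho=0$, as in [7]. Let $T$ be the support of $\Delta^*$, let $N$ be its complement, and put $s=|T|$. Subscripts select rows and columns, and a dot selects all of them. Define

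$$K=A-BA^{-1}B,\qquad C_1=K_{TT},\qquad C_2=A-B_{\cdot T}A_{TT}^{-1}B_{T\cdot}.$$

These are Schur complements in principal submatrices of $H$, so they are positive definite. The irrepresentability condition of [7] concerns the rows $E_e$ of

$$E=-A_{NT}C_1^{-1}+B_{N\cdot}C_2^{-1}B_{\cdot T}A_{TT}^{-1}.$$

With empty sums and maxima read as zero, it requires

$$\alpha:=1-\max_{e\in N}\|E_e\|_1>0. \tag{4}$$

Expanding both sides shows that $C_2A^{-1}B_{\cdot T}=B_{\cdot T}A_{TT}^{-1}C_1$. Therefore $C_2^{-1}B_{\cdot T}A_{TT}^{-1}=A^{-1}B_{\cdot T}C_1^{-1}$, and

$$E=-K_{NT}K_{TT}^{-1}. \tag{5}$$

So (4) is the usual lasso condition for $K$.

Call $X$ sub-Gaussian with parameter $\sigma_X$ if $\mathbb E\exp\big(tX_i/\sqrt{(\Sigma_X)_{ii}}\big)\le\exp(\sigma_X^2t^2/2)$ for all $i$ and all real $t$. Fix $\eta>2$ and any number

$$M\ge\max\big\{1,\ \|A^{-1}\|_\infty,\ \|B\|_\infty,\ \|C_1^{-1}\|_\infty,\ \|C_2^{-1}\|_\infty\big\}.$$

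The constant $M$ of [7] is the maximum of a longer list, so it is an admissible choice. Put $c_X=8(1+4\sigma_X^2)\max_i(\Sigma_X)_{ii}$, define $c_Y$ likewise, and set

$$
\begin{gathered}
n=\min(n_X,n_Y),\qquad \ell=\eta\log p+\log4,\qquad r=p^2,\qquad C_\lambda=r^9M^8,\\
\delta=\max\Big\{c_X\sqrt{2\ell/n_X},\ c_Y\sqrt{2\ell/n_Y}\Big\},\qquad \bar\delta=\min\Big\{\frac{\alpha}{22C_\lambda},\ c_X,\ c_Y\Big\},\\
C_G=128\big(1+4\max(\sigma_X^2,\sigma_Y^2)\big)^2\max_i\max\big\{(\Sigma_X)_{ii},(\Sigma_Y)_{ii}\big\}^2.
\end{gathered}
$$

These are the constants of [7]. Finally, let

$$M_G=25\,\frac s\alpha\,MC_\lambda\sqrt{C_G}. \tag{6}$$

**Theorem 2.** *Let $X$ and $Y$ be sub-Gaussian with parameters $\sigma_X$ and $\sigma_Y$. Suppose that (4) holds and*

$$n>C_G\bar\delta^{-2}\ell,\qquad \frac{22}\alpha C_\lambda\delta\le\lambda\le\frac{24}\alpha C_\lambda\delta. \tag{7}$$

*Then, with probability greater than $1-2/p^{\eta-2}$, the minimizer of $L$ exists and is unique, $\operatorname{supp}\hat\Delta\subseteq T$, and*

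$$\|\hat\Delta-\Delta^*\|_\infty\le M_G\sqrt{\ell/n},\qquad\|\hat\Delta-\Delta^*\|_F\le M_G\sqrt{s\ell/n}.$$

*If also $n>M_G^2\ell/\min_{e\in T}|\Delta_e^*|^2$, then on the same event $\hat\Delta$ and $\Delta^*$ have the same support and the same signs.*

The statement of [7, Theorem 2] describes $M_G$ as a constant depending on $\Sigma_X,\Sigma_Y,\sigma_X,\sigma_Y$, which is true of (6). The value printed in the appendix of [7] is (6) with $r$ in place of $s/\alpha$. Theorem 2 therefore gives the printed bound whenever $\alpha\ge s/p^2$.

For general $\alpha$ the printed value is incorrect, as Section A.3 shows. The final error estimate in [7] drops the factor $1/\alpha$ contained in $\lambda$. Restoring that factor gives (6) with $r/\alpha$ in place of $s/\alpha$. Since $s\le r$, Theorem 2 implies this corrected statement.

## 4. Discussion

The large powers of $p$ in Theorem 2 are kept only to match [7]. Lemma 1 below gives more, and it places no upper limit on $\lambda$. In its notation, suppose that $\eta$, $\mu^{-1}$, $\kappa$, $\alpha^{-1}$, $\|C_1^{-1}\|_\infty$, $c_X$ and $c_Y$ stay bounded. Then the lemma applies with $\varepsilon=p\delta$ and $\lambda=3\omega/\alpha$ once $n$ exceeds a multiple of $p^2\log p$. It gives support inclusion and an entrywise error of order $s\sqrt{p^3\log p/n}$. By comparison, (7) requires $n$ to be at least of order $p^{36}\log p$.

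We do not claim that the smaller powers are optimal. However, polynomial growth in $p$ cannot be avoided when $\rho=0$. If $n_X+n_Y<p$, the two sample covariance matrices share a unit null vector $x$, and $L(txx^\top,0)=-2t$ is unbounded below.

## Appendix

The proof of Theorem 2 has two parts. Section A.1 bounds the error of the sample covariance matrices and shows deterministically that a small error gives recovery. Section A.2 inserts the constants. We assume $p\ge2$, since the probability bound is negative for $p=1$.

### A.1. Tail bound and a deterministic lemma

Ravikumar et al. [3, Lemma 1] prove that if $X$ is sub-Gaussian with parameter $\sigma_X$, then for all $i,j$,

$$\mathbb P\big(|(\hat\Sigma_X-\Sigma_X)_{ij}|>t\big)\le4\exp\Big(-\frac{n_Xt^2}{2c_X^2}\Big),\qquad0<t<c_X. \tag{A.1}$$

The same holds for $Y$.

Let $\mu$ be the smallest of the eigenvalues of $\Sigma_X$ and $\Sigma_Y$, and let $\kappa=1+\|BA^{-1}\|_2$.

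**Lemma 1.** *Suppose that $\|\hat\Sigma_X-\Sigma_X\|_2$ and $\|\hat\Sigma_Y-\Sigma_Y\|_2$ are at most $\varepsilon$, where $\varepsilon\le\mu/2$. Put $\omega=4\kappa\sqrt p\,\varepsilon/\mu$. If $\alpha\lambda>2\omega$, then $L$ has a unique minimizer, and*

$$\operatorname{supp}\hat\Delta\subseteq T,\qquad\|\hat\Delta-\Delta^*\|_\infty\le s\,\|C_1^{-1}\|_\infty(\lambda+\omega).$$

*Proof.* Identity (2) and its sample version give $H\succeq2\mu I$ and $\|\hat H-H\|_2\le2\varepsilon$. Hence $\hat H\succeq\mu I$, and the right side of (1) has a unique minimizer $\hat\theta$ on $\mathbb R^{2p^2}$. That function is unchanged when $S$ and $\Delta$ are both transposed. By uniqueness, $\hat\theta$ is a symmetric pair, so it is the estimator. It satisfies

$$\hat H\hat\theta+\lambda(0,z)=b,\qquad\|z\|_\infty\le1,\qquad z_e\hat\Delta_e=|\hat\Delta_e|\ \text{ for all }e. \tag{A.2}$$

*Step 1: pass to the population Hessian.* The inner product of (A.2) with $\hat\theta$ gives

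$$\mu\|\hat\theta\|_2^2\le b^\top\hat\theta\le2\sqrt p\,\|\hat\theta\|_2.$$

So the vector $(w_1,w_2):=(H-\hat H)\hat\theta$ has Euclidean norm at most $4\sqrt p\,\varepsilon/\mu$. Since $b=H\theta^*$, equation (A.2) reads

$$H(\hat\theta-\theta^*)+\lambda(0,z)=(w_1,w_2).$$

Subtract $BA^{-1}$ times the first block row from the second. With $u=\operatorname{vec}(\hat\Delta-\Delta^*)$ and $w=w_2-BA^{-1}w_1$, we obtain

$$Ku+\lambda z=w,\qquad\|w\|_\infty\le\omega. \tag{A.3}$$

*Step 2: exclude false edges.* Define $v$ by $v_N=u_N$ and $v_T=E^\top u_N$. By (5), $Kv$ vanishes on $T$, while $u-v$ vanishes on $N$. Thus $v^\top Ku=v^\top Kv\ge0$.

By (4), $\|v_T\|_1\le(1-\alpha)\|u_N\|_1$. Also $u_N^\top z_N=\|u_N\|_1$, because $\Delta^*$ vanishes on $N$. Hence $\|v\|_1\le2\|u_N\|_1$ and $v^\top z\ge\alpha\|u_N\|_1$. Multiplying (A.3) by $v^\top$ gives

$$0\le v^\top Ku=v^\top w-\lambda v^\top z\le(2\omega-\alpha\lambda)\|u_N\|_1.$$

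Therefore $u_N=0$.

*Step 3: bound the error.* The rows of (A.3) in $T$ now say that $u_T=C_1^{-1}(w_T-\lambda z_T)$, which gives the stated bound. □

### A.2. Proof of Theorem 2

By (7), $\delta\le\sqrt{C_G\ell/n}<\bar\delta$. So (A.1) applies to both samples with $t=\delta$, and its right side is at most $4e^{-\ell}=p^{-\eta}$. The two matrices together have $p(p+1)<2p^2$ entries on or above the diagonal. Thus, with probability greater than $1-2/p^{\eta-2}$, every entry of $\hat\Sigma_X-\Sigma_X$ and $\hat\Sigma_Y-\Sigma_Y$ is at most $\delta$ in absolute value. On this event we may take $\varepsilon=p\delta$.

It remains to bound $\kappa$ and $\mu^{-1}$ in terms of $M$. First, $\kappa\le1+(rM)^2\le2r^2M^2$. Next, eliminating $(\operatorname{vec}\Delta^*)_T$ from $H\theta^*=b$ gives $C_2\operatorname{vec}S^*=2\operatorname{vec}I$. Hence

$$\mu^{-1}\le\operatorname{tr}(\Sigma_X^{-1}+\Sigma_Y^{-1})=2\operatorname{tr}S^*=4(\operatorname{vec}I)^\top C_2^{-1}\operatorname{vec}I\le4rM.$$

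Using $p^{3/2}\le r$, $r\ge4$ and (7), we get

$$\omega\le32r^4M^3\delta\le C_\lambda\delta\le\frac{\alpha}{22}\min(1,\lambda). \tag{A.4}$$

This gives $\alpha\lambda>2\omega$. It also gives $\varepsilon\le\mu/2$, because $4\varepsilon/\mu\le\omega\le1$. By Lemma 1, the minimizer exists and is unique, $\operatorname{supp}\hat\Delta\subseteq T$, and

$$\|\hat\Delta-\Delta^*\|_\infty\le sM\Big(\frac{24}\alpha+1\Big)C_\lambda\delta\le M_G\sqrt{\ell/n}.$$

The error has at most $s$ nonzero entries, which yields the Frobenius bound. Under the additional condition on $n$, the entrywise error is less than $\min_{e\in T}|\Delta_e^*|$, so every entry in $T$ keeps its sign. □

### A.3. The factor $1/\alpha$ is necessary

This section is not needed for the proof above. It shows that Theorem 2 fails with the printed constant $M_G^0=25rMC_\lambda\sqrt{C_G}$, where $M$ is chosen as in [7].

Take $p=2$, $\eta=4$ and Gaussian data, with $\sigma_X=\sigma_Y=1$. For $t\in[0,3]$ and $\gamma>0$, let

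$$\Sigma_X=\begin{pmatrix}1&t\\t&10\end{pmatrix},\qquad\Sigma_Y^{-1}=\Sigma_X^{-1}+2\gamma e_1e_1^\top.$$

Then $\Delta^*=\gamma e_1e_1^\top$ and $T=\{(1,1)\}$. Since $\Sigma_Y\preceq\Sigma_X$, we have $0<K_{TT}\le A_{TT}\le2$, and $C_G$ does not depend on $t$.

Holding $T$ fixed, put $a(t,\gamma)=\max_{e\in N}|K_{eT}|/K_{TT}$. This function is continuous up to $\gamma=0$, where $K=\Gamma(2\Sigma_X)$ and $a(t,0)=t/2$. Fix $\gamma\in(0,1/4)$ so small that $a(0,\gamma)<1<a(3,\gamma)$, and let $t_0$ be the least $t$ with $a(t,\gamma)=1$.

As $t\uparrow t_0$, the margin $\alpha=1-a(t,\gamma)$ is positive and tends to zero. The quantities $M$, $c_X$ and $c_Y$ are continuous and positive on $[0,3]$. So $M$ stays bounded, and eventually $\bar\delta=\alpha/(22C_\lambda)$, which tends to zero.

Let $n_X=n_Y=n$ be the least integer greater than $C_G\bar\delta^{-2}\ell$. Then $\delta=\sqrt{C_G\ell/n}$, and $\delta/\bar\delta$ tends to $1$ from below. Hence $\lambda=1$ satisfies (7) for $t$ near $t_0$. On the event of Section A.2, which has probability greater than $1/2$, the matrix $\hat\Delta$ is supported in $T$. There, (A.3) and (A.4) give

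$$|K_{TT}\hat\Delta_{11}+z_{11}|\le K_{TT}\gamma+\omega\le2\gamma+\tfrac1{22}<1.$$

If $\hat\Delta_{11}$ were nonzero, the left side would exceed $1$. Thus $\hat\Delta=0$ and $\|\hat\Delta-\Delta^*\|_\infty=\gamma$. On the other hand,

$$M_G^0\sqrt{\ell/n}=25rMC_\lambda\delta<\tfrac{25}{22}\,rM\alpha\longrightarrow0.$$

For $t$ near $t_0$, the printed error bound therefore fails with probability greater than $1/2$. The printed sample-size condition for exact recovery holds, yet recovery fails on the same event. Both conclusions were asserted to hold with probability greater than $1/2$.

In this family, any valid constant must be at least $\gamma\sqrt{n/\ell}>22\gamma C_\lambda\sqrt{C_G}/\alpha$. So the order $1/\alpha$ in (6) cannot be improved.
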